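# An Elementary Proof of the Range of Forecast Uncertainty under Neutral Demand Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform that divides market demand among sellers also determines how well each seller can forecast its own orders. Caldentey and Xie (2026) characterized the forecast errors attainable when stationary, invertible Gaussian demand is split by linear filters among $N\ge2$ optimally forecasting sellers, all with the same mean demand and the same forecast error. The uniform split gives the smallest error, and every larger error is attained with at most two lags of demand. Their proof uses inner–outer factorization in Hardy space. We give a self-contained proof, for the same policies and the same demand processes, that uses only covariances and distances to subspaces. It needs no spectral theory and no polynomial roots. We also prove their conclusion that exceeding the minimum requires a non-invertible demand stream, provided that no seller receives a negative weight on current demand. Without that proviso the conclusion fails for $N\ge3$, at finitely many error levels that we list.

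**Key words:** Inventory control; Demand allocation; Time-series forecasting; Invertibility.

## 1. Introduction

A seller that follows a base-stock policy under Gaussian demand holds safety stock in proportion to its root mean squared forecast error (root MSFE). On an online marketplace, the demand being forecast is produced by the platform's routing rule. Caldentey and Xie (2026), henceforth CX, determine how far a platform can move this error while remaining *neutral*, that is, while giving all sellers the same mean demand and the same root MSFE.

The question of this paper is: *how much forecasting theory does their characterization need?* We show that the definition of a best linear forecast is enough.

We work in the CX model, with $N\ge2$ sellers, linear time-invariant allocation rules, and stationary, invertible Gaussian market demand whose root MSFE is $|\psi_0|$. Write $\sigma_{\rm L}=|\psi_0|/N$. The main theorem of CX has three parts.

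1. Every neutral policy has root MSFE at least $\sigma_{\rm L}$, and the uniform split attains this value. This is their Proposition 1 and Corollary 1, and our Proposition 1.
2. Every $\sigma>\sigma_{\rm L}$ is attained by an explicit perturbation of the uniform split, with one lag for even $N$ and two lags for odd $N$. This is their Propositions 3 and 4, and our Proposition 2.
3. If the weights on current demand are nonnegative, a neutral policy can exceed $\sigma_{\rm L}$ only by making some seller's demand non-invertible. This corresponds to their Proposition 5, and is contained in our Proposition 3.

The third part needs a comment. CX state it with no condition on the weights, but their proof assumes that each weight on current demand equals $1/N$. The unconditional statement is false for every $N\ge3$. We prove it under the weaker assumption of nonnegative weights, and we identify all the root MSFE levels at which it can otherwise fail.

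The proof rests on three observations. A seller cannot forecast better than an observer of the whole market. Writing a finite filter backward does not change the forecast error. Finally, a filter whose current weight outweighs all the others loses no information. In the CX policies the *oldest* observation carries a large weight, so reversal moves that weight to the present, where the forecast error can be read off.

**Roadmap.** Section 2 discusses earlier work and Section 3 states the model. Section 4 presents the three lemmas and the lower bound. Section 5 treats implementation and non-invertibility. Section 6 works through an example, Section 7 gives an extension, and Section 8 concludes. All proofs are in Appendix A.

## 2. Related Literature

Two lines of work are relevant: forecast-error design in supply chains, and the classical theory of non-invertible filters.

### 2.1. Forecast errors and information in supply chains

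Gaur et al. (2005) and Giloni et al. (2014) study when demand can be recovered from an order stream, and what this implies for the value of information sharing. More recent work treats the filter that generates orders as a design variable (Caldentey et al. 2026, Wen et al. 2026). It computes forecast errors by inner–outer factorization or by Kolmogorov's prediction formula.

CX bring this approach to marketplaces. They invoke the factorization theorem, the identity between the root MSFE and the modulus of the outer factor at zero, and the equivalence of invertibility and outerness. Their lower bound then uses the maximum modulus principle, and their constructions require locating the zeros of each filter. One could instead use Kolmogorov's formula (Brockwell and Davis 1991, §5.8) and Jensen's formula. That route also requires the zeros, and it leaves the main work to a substantial theorem of prediction theory.

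### 2.2. Non-invertible filters

Replacing a non-invertible filter by an invertible one with the same autocovariances is a classical idea. It is usually done by reflecting zeros across the unit circle (Brockwell and Davis 1991, §4.4). Pierce (1975) uses a dual series and an invertible dual transfer function to study forecasts in this situation. Wen et al. (2026) open with an example in which exchanging two weights preserves the forecast error. Our Lemma 2 is this known symmetry, checked directly on covariances.

Lemma 1 is the standard comparison of forecasts under nested information sets. Lemma 3 adapts the familiar argument that a strictly diagonally dominant matrix is nonsingular (Horn and Johnson 2013, §6.1). In one case we create a dominant coefficient by multiplying by a linear factor, a device taken from the proof of the Eneström–Kakeya theorem (see Gardner and Govil 2014).

**Positioning and contributions.** The model, the characterization, and the policies in Proposition 2 are due to CX. Our contribution is to show that the elementary ideas above suffice to prove the characterization, with no appeal to any of the results cited in this section. To our knowledge, the exact form of the non-invertibility statement (Proposition 3) and the one-lag policy for odd $N$ (Proposition 4) are new.

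## 3. Model Setup

As in the steady-state analysis of CX, time runs over $\mathbb Z$ and forecasts use the entire past. There are $N\ge2$ sellers, indexed by $n\in[N]=\{1,\dots,N\}$. All coefficients are real.

⋄ **Histories and forecast errors.** For a centered stationary process $Y$, let $H_t(Y)$ be the closed linear span of $\{Y_u:u\le t\}$ in $L^2$. With distances measured in $L^2$, define

$$
s(Y):=\operatorname{dist}\big(Y_t,\;H_{t-1}(Y)\big).
\tag{1}
$$

By stationarity, this does not depend on $t$. For a Gaussian process, conditional expectation is orthogonal projection, so $s(Y)$ is the one-step-ahead root MSFE of an optimal forecaster.

⋄ **Market demand.** Let $\{\epsilon_t\}$ be independent standard normal shocks. We call a process $Y$ *invertible* if $\epsilon_t\in H_t(Y)$ for every $t$.¹

**Assumption 1 (Stationary demand).** *Market demand is $D_t=\mu+X_t$, where $X_t=\sum_{k\ge0}\psi_k\epsilon_{t-k}$ with $\{\psi_k\}\in\ell^2$, and $X$ is invertible.*

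This assumption holds throughout. It gives

$$
H_t(X)=H_t(\epsilon)\quad\text{for every }t.
\tag{2}
$$

It also gives $\psi_0\neq0$, since otherwise $H_t(X)$ would be orthogonal to $\epsilon_t$. We set $\sigma_{\rm L}:=|\psi_0|/N$.

⋄ **Allocation policies.** Let $\mathcal B$ be the backshift operator. A *filter* is a series $\mathcal T(z)=\sum_{k\ge0}\tau_kz^k$ with $\{\tau_k\}\in\ell^2$ for which $\mathcal T(\mathcal B)X_t=\sum_{k\ge0}\tau_kX_{t-k}$ converges in $L^2$.²

**Definition 1 (Admissible and neutral policies).** *An admissible policy $\pi$ assigns to seller $n$ the demand*

$$
D_{nt}=\mu_n+Y_{nt},\qquad Y_{nt}=\mathcal T_n(\mathcal B)X_t,
$$

*where the $\mathcal T_n(z)=\sum_k\tau_{nk}z^k$ are filters, $\sum_n\mu_n=\mu$, and $\sum_n\mathcal T_n(z)=1$. Seller $n$ has root MSFE $\sigma_n^\pi:=s(Y_n)$, and its demand is called invertible if $Y_n$ is. The policy is neutral if $\mu_n=\mu/N$ for all $n$ and the $\sigma_n^\pi$ share a common value $\sigma^\pi>0$.*

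The *uniform split* is $D_{nt}=D_t/N$. We call $\tau_{n0}$ the *current weight* of seller $n$. Admissibility implies $\sum_n\tau_{n0}=1$.

---

¹ This is recovery in mean square, which corresponds to the outer-function criterion of CX. Their Appendix B asks for a square-summable inverse filter, a stronger requirement. Our propositions remain true under that definition: it implies ours, and the streams in Proposition 3(c) are constant multiples of $X$.

² One may instead define $Y=\mathcal T(\mathcal B)X$ by applying the product series $\mathcal T(z)\sum_k\psi_kz^k$, assumed square-summable, to the shocks. The proofs are unchanged. For infinite filters they use only joint stationarity and the relation $Y_t-\tau_0\psi_0\epsilon_t\in H_{t-1}(\epsilon)$.

## 4. Preliminaries

### 4.1. Foundations: information, reversal, and dominance

The first lemma compares a seller with an observer who sees all past market demand.

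**Lemma 1 (Information bound).** *Let $Y=\mathcal T(\mathcal B)X$ for a filter with current weight $\tau_0$. Then $s(Y)\ge|\tau_0\psi_0|$, with equality if $Y$ is invertible.*

The second lemma says that a finite list of weights may be read in either direction.

**Lemma 2 (Reversal).** *If $Y_t=\sum_{k=0}^q\tau_kX_{t-k}$ and $W_t=\sum_{k=0}^q\tau_kX_{t-q+k}$, then $s(Y)=s(W)$.*

The current weight of $W$ is $\tau_q$. So if $W$ is invertible, the two lemmas give $s(Y)=|\tau_q\psi_0|$. The third lemma is a test for invertibility.

**Lemma 3 (Dominant weight).** *Let $W$ be a filtered version of $X$. Suppose there are constants with $|c_0|>|c_1|+\dots+|c_p|$ such that*

$$
c_0X_t+c_1X_{t-1}+\dots+c_pX_{t-p}\in H_t(W)\quad\text{for every }t.
$$

*Then $W$ is invertible.*

### 4.2. The lower bound

Summing Lemma 1 over sellers gives the first part of the characterization.

**Proposition 1 (Lower bound).** *Every admissible policy satisfies $\sum_n\sigma_n^\pi\ge|\psi_0|$. Hence every neutral policy has $\sigma^\pi\ge\sigma_{\rm L}$. The uniform split is neutral and has $\sigma^\pi=\sigma_{\rm L}$.*

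## 5. Neutral Demand Allocation Policies

### 5.1. Implementing a target forecast error

The next result covers both CX constructions.

**Proposition 2 (Implementation).** *Let $\sigma>\sigma_{\rm L}$ and $a=\sigma/\sigma_{\rm L}$. Set $\mu_n=\mu/N$ and $\mathcal T_n=P_n/N$, where*

$$
P_n(z)=1+(-1)^n a z,
$$

*except that for odd $N$ the first two sellers have*

$$
P_1(z)=1+az+az^2,\qquad P_2(z)=1-az^2.
$$

*This policy is admissible and neutral, and $\sigma^\pi=\sigma$.*

Every polynomial here has last coefficient $\pm a$. The proof shows that each reversed filter is invertible, so each seller's root MSFE is $a|\psi_0|/N$.

Together, Propositions 1 and 2 show that **the root MSFE levels attainable under neutrality are exactly $[\sigma_{\rm L},\infty)$.** In CX, the platform's payoff and the sellers' participation constraints depend on a neutral policy only through $\sigma^\pi$. The platform's problem therefore reduces to choosing a number $\sigma\ge\sigma_{\rm L}$ subject to participation.

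### 5.2. The role of non-invertibility

By Lemma 1, the root MSFE of an invertible stream is fixed by its current weight. This leaves little freedom when all streams are invertible.

**Proposition 3 (Non-invertibility).** *Let*

$$
\mathcal E=\Big\{\frac{|\psi_0|}{N-2j}\;:\;j\in\mathbb Z,\ 1\le j<N/2\Big\}.
$$

*In parts (a) and (b), let $\pi$ be a neutral policy with $\sigma^\pi>\sigma_{\rm L}$.*

*(a) If $\tau_{n0}=1/N$ for all $n$, as in Proposition 2, then no seller's demand is invertible.*

*(b) If $\tau_{n0}\ge0$ for all $n$, or if $\sigma^\pi\notin\mathcal E$, then at least one seller's demand is non-invertible.*

*(c) Each value in $\mathcal E$ exceeds $\sigma_{\rm L}$ and is attained by a neutral policy under which every seller's demand is invertible.*

Part (a) uses the normalization in the CX proof and reaches a stronger conclusion, since it applies to every seller. Parts (b) and (c) settle the unrestricted case. The set $\mathcal E$ is empty for $N=2$ and nonempty for $N\ge3$. The exceptions all require some seller's orders to fall when current market demand rises. They therefore leave the economic message of CX intact.

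## 6. Illustrative Example

Take $N=3$ and $X_t=\epsilon_t$, so that $\sigma_{\rm L}=1/3$. For the target $\sigma=1$ we have $a=3$, and Proposition 2 gives seller 1 the stream

$$
3Y_{1t}=\epsilon_t+3\epsilon_{t-1}+3\epsilon_{t-2}.
$$

Its reversal is $W_t=3\epsilon_t+3\epsilon_{t-1}+\epsilon_{t-2}$. Both $3Y_1$ and $W$ have autocovariances $19,12,3$ at lags $0,1,2$, and zero beyond. An observer of $W$ can form

$$
3W_t-W_{t-1}=9\epsilon_t+6\epsilon_{t-1}-\epsilon_{t-3}.
$$

Since $9>6+1$, the process $W$ is invertible. Thus $s(W)=3$ and $\sigma_1^\pi=1$.

The target $\sigma=1$ also lies in $\mathcal E$. The allocation

$$
D_{1t}=D_{2t}=\frac\mu3+\epsilon_t,\qquad D_{3t}=\frac\mu3-\epsilon_t
$$

is admissible and neutral with root MSFE $3\sigma_{\rm L}$, yet every seller observes the shocks. This is the smallest counterexample to Proposition 5 of CX as printed.

## 7. Discussion

The second lag in Proposition 2 can be removed if current weights are allowed to differ across sellers.

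**Proposition 4 (One lag for odd $N$).** *Let $N\ge3$ be odd, $\sigma>\sigma_{\rm L}$, $a=\sigma/\sigma_{\rm L}$, and $c=(3-a)/2$. Set $\mu_n=\mu/N$ and $\mathcal T_n=P_n/N$, where*

$$
P_1=c+az,\qquad P_2=c-az,\qquad P_3=a,\qquad P_n=1+(-1)^naz\quad(n\ge4).
$$

*This policy is admissible and neutral, and $\sigma^\pi=\sigma$.*

The shorter memory has a cost. Under Proposition 2, each seller receives $D_t/N$ plus an offset known before period $t$ begins, which CX exploit to route orders one at a time. Proposition 4 lacks this property, and two of its current weights are negative when $a>3$.

## 8. Conclusion

For stationary, invertible Gaussian demand and linear allocation among $N\ge2$ sellers, the range of neutral forecast errors follows from three short lemmas. The information bound gives the minimum and describes when non-invertibility is needed. Reversal and dominance evaluate the policies that attain every higher level.

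Gaussianity enters only in identifying optimal forecasts with linear ones. The same proofs therefore apply to best linear forecasts whenever the shocks are uncorrelated with mean zero and unit variance.

## Appendix A: Proofs

**Proof of Lemma 1.** The variable $Y_t-\tau_0\psi_0\epsilon_t$ lies in $H_{t-1}(\epsilon)$, and $\epsilon_t$ is a unit vector orthogonal to that space. Hence $Y_t$ is at distance $|\tau_0\psi_0|$ from $H_{t-1}(\epsilon)$. The space $H_{t-1}(Y)$ is contained in $H_{t-1}(\epsilon)$, and equals it if $Y$ is invertible. Both claims follow from (1). ∎

**Proof of Lemma 2.** Let $\gamma(h)=\mathbb E[X_tX_{t-h}]$. Then

$$
\mathbb E[Y_tY_{t-h}]=\sum_{j,k}\tau_j\tau_k\,\gamma(h+k-j),
\qquad
\mathbb E[W_tW_{t-h}]=\sum_{j,k}\tau_j\tau_k\,\gamma(h+j-k).
$$

Exchanging $j$ and $k$ shows that the two sums agree. By (1), $s(Y)^2$ is the infimum of $\mathbb E\big(Y_t-\sum_{k\ge1}b_kY_{t-k}\big)^2$ over finitely supported sequences $b$. It therefore depends only on the autocovariances, and $s(Y)=s(W)$. ∎

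**Proof of Lemma 3.** Let $d=\operatorname{dist}(X_t,H_t(W))$. This number is finite, and by joint stationarity it does not depend on $t$. Since $H_{t-k}(W)\subseteq H_t(W)$, each $X_{t-k}$ with $k\ge1$ is within distance $d$ of $H_t(W)$. The hypothesis and the triangle inequality give

$$
|c_0|\,d=\operatorname{dist}\Big(\sum_{k=1}^pc_kX_{t-k},\;H_t(W)\Big)\le\big(|c_1|+\dots+|c_p|\big)\,d.
$$

Dominance forces $d=0$. Thus $H_t(X)\subseteq H_t(W)$ for all $t$, and (2) gives $\epsilon_t\in H_t(W)$. ∎

**Proof of Proposition 1.** By Lemma 1 and $\sum_n\tau_{n0}=1$,

$$
\sum_n\sigma_n^\pi\ \ge\ |\psi_0|\sum_n|\tau_{n0}|\ \ge\ |\psi_0|.
$$

Under the uniform split, each $Y_n=X/N$ is invertible. Lemma 1 then gives $\sigma_n^\pi=|\psi_0|/N$. ∎

**Proof of Proposition 2.** For odd $N$ we have $P_1+P_2+P_3=3$. The remaining sellers, or all sellers if $N$ is even, form consecutive pairs whose polynomials sum to $2$. Hence $\sum_nP_n=N$, and the policy is admissible.

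Fix $n$, and let $W$ be the reversal of $NY_n=P_n(\mathcal B)X$ as in Lemma 2. Then $W_t$ is one of

$$
\pm aX_t+X_{t-1},\qquad -aX_t+X_{t-2},\qquad aX_t+aX_{t-1}+X_{t-2}.
$$

Since $a>1$, Lemma 3 applies directly to the first two forms. For the third, $H_t(W)$ contains

$$
aW_t-W_{t-1}=a^2X_t+(a^2-a)X_{t-1}-X_{t-3}.
$$

Here $a^2>(a^2-a)+1$, so Lemma 3 applies again. In every case $W$ is invertible with current weight $\pm a$. Lemmas 2 and 1 now give

$$
\sigma_n^\pi=\frac{s(W)}{N}=\frac{a|\psi_0|}{N}=\sigma. \qquad ∎
$$

**Proof of Proposition 3.** (a) If seller $n$'s demand were invertible, Lemma 1 would give $\sigma^\pi=|\psi_0|/N=\sigma_{\rm L}$, a contradiction.

(b) Suppose every seller's demand is invertible. By Lemma 1, each $\tau_{n0}$ equals $\pm\sigma^\pi/|\psi_0|$. Let $j$ be the number of negative signs. Since the current weights sum to one,

$$
(N-2j)\,\sigma^\pi=|\psi_0|.
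$$

This gives $j<N/2$, and $\sigma^\pi>\sigma_{\rm L}$ gives $j\ge1$. So some current weight is negative and $\sigma^\pi\in\mathcal E$. This is the contrapositive of (b).

(c) Fix $j$ with $1\le j<N/2$, and set $\mu_n=\mu/N$. Give $j$ sellers the constant filter $-1/(N-2j)$, and give the others $1/(N-2j)$. These filters sum to one. Each stream is a nonzero multiple of $X$ and hence invertible. By Lemma 1, its root MSFE is $|\psi_0|/(N-2j)>\sigma_{\rm L}$. ∎

**Proof of Proposition 4.** We have $P_1+P_2+P_3=2c+a=3$, and the other sellers pair off as before, so the policy is admissible. Seller 3 receives the invertible stream $aX/N$, whose root MSFE is $\sigma$ by Lemma 1.

For every other seller, the reversal of $NY_n$ is $\pm aX_t+bX_{t-1}$ with $b\in\{c,1\}$. Since $a>1$, we have $-2a<3-a<2a$, so $|b|<a$ in both cases. By Lemma 3 the reversal is invertible, and Lemmas 2 and 1 give $\sigma_n^\pi=a|\psi_0|/N=\sigma$. ∎
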